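# Low-Rank Approximation of a Matrix Product in One Pass with Fewer Bits

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Two $d\times n$ matrices $A$ and $B$ are read once, entry by entry, and a rank-$r$ approximation of $A^TB$ is then required. Principal component analysis ($A=B$) and the compression of co-occurrence matrices both take this form. We ask how many *bits* of memory are needed to guarantee

$$\|A^TB-\widehat{A^TB}_r\|\le\|A^TB-(A^TB)_r\|+\epsilon\|A\|\|B\|.\tag{1}$$

Here $\|\cdot\|$ is the spectral norm, $M_r$ is the rank-$r$ truncated SVD of $M$, and $\widehat{A^TB}_r$ is the output. Logarithms are to base 2.

Since we count bits, the input is in fixed point: $A$ and $B$ are nonzero integer matrices with entries of magnitude at most $2^\beta$, where $\beta\ge1$ is an integer. Each nonzero entry arrives once, in an arbitrary order fixed in advance. We are given an integer bound $\tilde r\le n$ on the stable ranks $\|A\|_F^2/\|A\|^2$ and $\|B\|_F^2/\|B\|^2$. We are also given a bound $s\le n$ on the number of nonzeros in a row. Taking $s=n$ covers all matrices.

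Wu [18] turned the two-pass method of [5] into a one-pass method by storing Gaussian sketches $\Pi A$ and $\Pi B$. Theorem 1 of [18] uses at least $\tilde r/\epsilon^2$ sketch rows. Its error has the additional terms $\epsilon\|A^TB-(A^TB)_r\|_F+\zeta$, and the coefficient of $\|A\|\|B\|$ is at least $2\epsilon+\epsilon^2\tilde r$. The method was developed further in [19].

The best earlier bound we know for (1) comes from Cohen, Nelson and Woodruff [10]. The truncated SVD of $(\Pi A)^T\Pi B$ satisfies (1) with constant probability when $\Pi$ has $O(\tilde r/\epsilon^2)$ rows. With a sign matrix $\Pi$, the sketches occupy

$$O\!\left(\frac{n\tilde r}{\epsilon^2}\,(\beta+\log d)\right)\text{ bits}.\tag{2}$$

Optimal sparse embeddings [12] speed up this approach but have the same number of rows.

Other methods address different settings. Co-occurring directions [14] needs matching rows of $A$ and $B$ to arrive together. Coordinated sampling [11] uses complete row norms, and its Frobenius bound gives (1) with $O(s\tilde r^2/\epsilon^2)$ words. Entrywise sparsification [1, 2, 7] approximates $A$ itself, so in general its size grows with $d$. The compact encodings of [17] treat low-rank approximation of a single matrix.

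In this report we achieve (1), with failure probability $\gamma$, in

$$O\!\left(\frac{s\tilde r}{\epsilon^2}\Big(\log\frac{2n}{s}+\log\log\frac{4\tilde r}{\epsilon}\Big)+\frac{\tilde r^3L^7}{\epsilon^4}\right)\text{ bits},\qquad L=\Theta\Big(\beta+\log\frac{nd}{\epsilon\gamma}\Big).\tag{3}$$

The first term dominates when $s\ge\tilde r^2L^7/\epsilon^2$. In that regime:

- For dense matrices, the factor $\beta+\log d$ in (2) becomes $\log\log(4\tilde r/\epsilon)$, which is independent of the dimensions, the input precision and $\gamma$.
- For sparse rows, the factor $n$ also drops to $s$, at a cost of $\log(2n/s)$ bits per stored number.
- If $\tilde r\ge2$, $\epsilon\le10^{-3}$ and $d\ge\tilde r/\epsilon^2$, the bound is optimal up to a constant for $s\le n/\log(\tilde r/\epsilon)$, and up to the $\log\log$ factor for larger $s$.

Unlike a linear sketch, our algorithm does not allow deletions. We prove that for large $d$ they raise the lower bound by a factor $\beta$. Section 2 explains the idea, Section 3 states the algorithm and theorems, and Section 4 gives the proofs.

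## 2 Key Idea

A finished random projection can be rounded to a few bits per coordinate [4]. During a stream, however, each coordinate of $\Pi A$ is a signed counter that changes many times, and such counters need logarithmically many bits even when kept approximately [6]. We therefore do not store $\Pi A$. We store only a subspace of the following kind.

**Definition 1.** *A subspace $V\subseteq\mathbb R^n$ with orthogonal projector $P_V$ captures a matrix $X$ with error $\eta$ if $\|(I-P_V)X\|\le\eta$.*

Suppose two subspaces of small dimension capture $A^TB$ and $B^TA$. The coefficients of $A^TB$ in these subspaces can then be read from a small two-sided sketch, using the core-matrix formula of [16]. That sketch can afford full precision. What remains is to describe the two subspaces cheaply.

We take the span of a sparse, coarsely rounded sample of the input. An entry $x$ is kept with probability roughly proportional to $sx^2$, which leaves about $s\tilde r/\epsilon^2$ entries. To be kept, it must pass two hash tests. The first depends only on its row, and keeps the dimension of the span small. The second depends on its position, and supplies enough independence to avoid logarithmic oversampling.

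The tests can be recomputed, so an entry need only be located *among the positions that pass them*. We cap the sampling probability using a running estimate of the row norm. Apart from a few exceptional entries, the passing positions then outnumber the sample budget by a factor of only $O((n/s)\log(\tilde r/\epsilon))$. The logarithm of this factor is the cost of one entry.

Several ingredients are known: sampling and rounding entries [2], combining row and entry sampling [7], selecting rows by a hash threshold [11], masks generated from a seed [13], coding the gaps between positions [1, 3], and estimating sums by random extrema [9]. Our contribution is the capped two-test rule, its maintenance in arbitrary order, and an analysis that moves all factors of $L$ into the second term of (3).

For the small sketch we use the following result of [10].

**Lemma 1.** *Let $X,Y$ have the same number of rows and stable ranks at most $\rho$, and let $0<\eta,\delta<1/2$. Let $S$ have $k\ge C(\rho+\log(1/\delta))/\eta^2$ rows of independent uniform $\pm1/\sqrt k$ entries, where $C$ is an absolute constant. With probability at least $1-\delta$,*
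$$\|(SX)^TSY-X^TY\|\le\eta\|X\|\|Y\|.$$

## 3 Main Result

Let $0<\epsilon,\gamma<1/2$. We use the following parameters:

- $K$ is the least power of four that is at least $C_1/\epsilon^2$, and $H=K\lceil1+\ln(K\tilde r)\rceil$.
- $L$ is the least even integer that is at least $C_2(\beta+\log(nd/(\epsilon\gamma)))$.
- $R$ is the least power of two that is at least $\tilde rL^2$.
- $s_0=\tilde rL^3$, and $s_1$ is the least power of four that is at least $\max\{s,s_0\}$.

The absolute constant $C_1$ is chosen first. Then $C_2$ is taken large enough that, in particular, $H\le KL$ and $2^L\ge\max\{R,\,4^{\beta+1}nd,\,4^\beta Ks_1\}$.

We use hash values $u_t$ and $v_{ti}$, for $t\in[d]$ and $i\in[n]$, uniform on $\{1,\dots,2^L\}/2^L$. They are the values of two independent uniformly random polynomials over $\mathbb F_{2^L}$, of degree less than $L$ in each variable. Thus the $u_t$ are $L$-wise independent. So are the entries of $v$, the rows of $v$, and the columns of $v$.

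**The sample of $A$.** Write $e=(t,i)$ for a nonzero entry and $x_e$ for its value. Write $f\preceq e$ if $f$ is in the same row and arrives no later than $e$. Let $W_e=\sum_{f\preceq e}x_f^2$.

1. *Row norm estimate.* For $j=1,\dots,8L+1$, draw a fresh uniform $U\in(0,1)$, and let $\zeta_{e,j}$ be $\min\{2^L,x_e^2/U\}$ rounded down to a power of two. Put $\mu_{e,j}=\max_{f\preceq e}\zeta_{f,j}$, and let $\omega_e$ be the median of these maxima.

2. *Level.* The level $\tau_e$ is the largest power of four not exceeding
$$y_e=\min\big\{Ks_1x_e^2,\ \max\{H\omega_e,\ Ks_0x_e^2\}\big\}.\tag{4}$$
Levels lie in $[1,2^L]$, so there are at most $L$ of them.

3. *Selection.* Let $F$ be the Frobenius norm of the part of $A$ seen so far. Let $g$ be the power of two, possibly below 1, with $F^2/\tilde r\le g^2<4F^2/\tilde r$. For each level $\tau$ set
$$p_\tau=\min\{1,\tau/g^2\},\quad \pi_\tau=\min\{1,Rp_\tau\},\quad q_\tau=\max\{p_\tau,1/R\},\quad \Delta_\tau=g\sqrt{\frac{p_\tau}{Ks_1}}.$$
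Position $(t,i)$ *passes at level $\tau$* if $u_t\le\pi_\tau$ and $v_{ti}\le q_\tau$. This has probability $\pi_\tau q_\tau=p_\tau$. An entry is kept if it passes at its own level. We write $p_e,\pi_e,\Delta_e$ for the values at $\tau_e$.

4. *Rounding.* A kept entry is rounded at random, without bias, to an adjacent multiple $\tilde x_e$ of $\Delta_e$. By (4), $\Delta_e\le|x_e|$, so $0<|\tilde x_e|\le2|x_e|$.

5. *Encoding.* The *piece* $(t,\tau)$ is the vector in $\mathbb Z^n$ holding $\tilde x_e/\Delta_\tau$ at the kept entries of row $t$ with level $\tau$, and zero elsewhere. A nonzero piece is stored as an $O(L)$-bit header followed by a list. For each entry, the list gives its sign, its magnitude, and its gap from the previous entry, counted among the positions of row $t$ that pass at level $\tau$. A positive integer $z$ is written in the Elias gamma code, using at most $1+2\log z$ bits.

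Lemma 3 shows how to maintain this state as $g$ grows. Let $V_A$ be the span of the final pieces, with orthonormal basis $Q_A$. The same procedure applied to $B$ gives $V_B$ and $Q_B$.

**The output.** Let $N=O(K\tilde r^2L^4)$ be the bound in Lemma 4. Take normalized sign matrices $\Pi\in\mathbb R^{k\times d}$ and $\Psi\in\mathbb R^{k'\times n}$ with

$$k=\Theta((\tilde r+L^2)/\epsilon^2),\qquad k'=\Theta(N+k),$$

and sufficiently large constants. Each has $2L$-wise independent entries and is independent of everything else. Write $\widetilde A=\Pi A$ and $\widetilde B=\Pi B$. During the pass we maintain only $\widetilde A\Psi^T$ and $\widetilde B\Psi^T$. Afterwards we form

$$X=(\Psi Q_A)^+\,(\widetilde A\Psi^T)^T(\widetilde B\Psi^T)\,\big((\Psi Q_B)^+\big)^T,\qquad \widehat{A^TB}_r=Q_AX_rQ_B^T.\tag{5}$$

The algorithm reports failure if either sample ever exceeds the size bounds of Lemma 4.

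**Theorem 1.** *Let $A,B$ be nonzero $d\times n$ integer matrices with entries of magnitude at most $2^\beta$, stable ranks at most $\tilde r$, and at most $s$ nonzeros per row. Suppose each nonzero entry arrives once, in any fixed order. The algorithm makes one pass, during which its memory, including random seeds, is*

$$O\!\left(\frac{s\tilde r}{\epsilon^2}\Big(\log\frac{2n}{s}+\log\log\frac{4\tilde r}{\epsilon}\Big)+\frac{\tilde r^3L^7}{\epsilon^4}\right)\text{ bits}.$$

*With probability at least $1-\gamma$, the output satisfies (1) for all $r$ simultaneously.*

The running time is polynomial, and we have not optimized it. After the pass, (5) can be evaluated from the Gram matrices of the pieces and their images under $\Psi$. This needs space for $\mathrm{poly}(\tilde rL/\epsilon)$ further real numbers, and the factors can then be written out one coordinate at a time.

**Theorem 2.** *Let $2\le\tilde r\le\sqrt n$, $1\le s\le n$, $r\ge1$ and $\epsilon\le10^{-3}$. Consider a one-pass algorithm that achieves (1) with probability at least $2/3$ on all inputs allowed in Theorem 1.*

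*(a) If $d\ge\tilde r/\epsilon^2$, it uses $\Omega(s\tilde r\epsilon^{-2}\log(2n/s))$ bits, even for entries in $\{0,\pm1\}$.*

*(b) Suppose it also accepts deletions, with the stable rank bound promised only for the final matrices. If $d\ge\beta\tilde r/\epsilon^2$, it uses $\Omega(\beta s\tilde r\epsilon^{-2}\log(2n/s))$ bits.*

Part (b) covers exactly maintained linear sketches. Under its hypotheses, with $s=n$ and $\beta\ge\log d$, no such sketch improves on (2). We do not know whether the $\log\log$ term in Theorem 1 is necessary, and we do not claim that its second term is optimal.

## 4 Proof

We begin with four lemmas. Throughout, $C$ denotes an absolute constant that may change from line to line. Lemmas 3–5 concern the algorithm with its failure rule switched off, and they apply equally with $A$ and $B$ exchanged.

**Lemma 2.** *For matrices with at most $2^L$ rows and columns, each of the following holds with probability at least $1-e^{-L}$.*

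*(a) Let $Z_j$ be $L$-wise independent with mean zero and $\|Z_j\|\le a$. If $\|\sum\mathbb EZ_jZ_j^T\|$ and $\|\sum\mathbb EZ_j^TZ_j\|$ are at most $\sigma^2$, then $\|\sum Z_j\|\le C(\sigma\sqrt L+aL)$.*

*(b) Let $Z_j$ be $L$-wise independent positive semidefinite matrices, or nonnegative scalars, with $\|Z_j\|\le a$. Then $\|\sum Z_j\|\le C(\|\sum\mathbb EZ_j\|+aL)$.*

*(c) For $2^{-L}\le\eta\le1/2$, the inequality of Lemma 1 holds when $S$ has $2L$-wise independent signs and $k\ge C(\rho+L^2)/\eta^2$. Here the size restriction concerns only $X$ and $Y$.*

*Proof.* Let $Z$ be the sum in (a) or the error matrix in (c), and let $Z'$ be its counterpart under full independence. Each term in the expansion of $\operatorname{tr}(Z^TZ)^{L/2}$ involves at most $L$ summands, or at most $2L$ signs. Hence

$$\mathbb E\|Z\|^L\le\mathbb E\operatorname{tr}(Z'^TZ')^{L/2}\le2^L\,\mathbb E\|Z'\|^L.$$

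By Markov's inequality, $\|Z\|\le2e(\mathbb E\|Z'\|^L)^{1/L}$ with probability at least $1-e^{-L}$.

For (a), the matrix Bernstein inequality [15, Theorem 1.6] gives

$$\Pr(\|Z'\|\ge z)\le2^{L+1}\exp\Big(-\frac{z^2/2}{\sigma^2+az/3}\Big).$$

Integrating this tail yields $(\mathbb E\|Z'\|^L)^{1/L}\le C(\sigma\sqrt L+aL)$. Part (b) follows by centering, with $\sigma^2=a\|\sum\mathbb EZ_j\|$.

For (c), normalize $\|X\|=\|Y\|=1$, so that $\|Z'\|\le2^{L+1}$ always. Lemma 1, with accuracy $\eta/20$ and $\delta=2^{-4L^2}$, gives $(\mathbb E\|Z'\|^L)^{1/L}\le\eta/20+2^{1-3L}\le\eta/10$. □

**Lemma 3.** *With probability at least $1-2nd\,e^{-L}$,*

$$W_e/4\le\omega_e\le4W_e\quad\text{for all }e.\tag{6}$$

*The sample can be maintained in one pass. Besides the pieces, the seeds and $F^2$, it suffices to keep a record of each current maximum $\mu_{e,j}$, in each row $t$, that is at least $u_tg^2/(RH)$.*

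*Proof.* A union bound gives $\Pr(\mu_{e,j}\ge y)\le W_e/y$ for all $y>0$. For the power of two $y\in[W_e/4,W_e/2)$,

$$\Pr(\mu_{e,j}<y)=\prod_{f\preceq e}\big(1-\min\{1,x_f^2/y\}\big)\le e^{-2}<1/4.$$

So each maximum violates each side of (6) with probability at most $1/4$. Hoeffding's inequality for the median and a union bound over $e$ prove (6).

The record threshold never decreases. A maximum that now meets it therefore met it when drawn, so the records can be maintained. If more than half the maxima of row $t$ are recorded, then $\omega_e$ is known. Otherwise $H\omega_e<u_tg^2/R$, and we use $0$ in place of $\omega_e$. This changes $y_e$ only if both the true and the substituted value are below $u_tg^2/R$. In that case the entry fails the row test under either value.

When $g$ grows, $\pi_\tau$ and $q_\tau$ cannot increase, so no discarded entry is needed again. We delete the entries that no longer pass and round the others to their new grids. The grids are nested. Repeated rounding therefore ends at an endpoint of the final grid cell containing $x_e$, and has mean $x_e$. This is the distribution in step 4.

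A list is rewritten by scanning $i=1,\dots,n$ and recomputing the tests. This needs space only for its old and new versions and $O(L)$ further bits. □

The levels do not depend on $u$, $v$ or the rounding coins. We may therefore condition on all the $\zeta_{e,j}$ without affecting these other variables.

**Lemma 4.** *Let $\lambda=2+nH/(Ks_1)$. With probability $1-O(nd+L)e^{-L}$, the sample has at most $N=O(K\tilde r^2L^4)$ nonzero pieces throughout the stream, and the pieces and records occupy*

$$O\big(Ks_1\tilde r\log\lambda+K\tilde r^2L^6\big)\text{ bits}.$$

*Proof.* The stream has at most $L$ periods of constant $g$, and these do not depend on the randomness. Fix one period and rescale so that $g=1$. Let $W_t$ be the squared norm of row $t$ at its end, so $\sum_tW_t\le\tilde r$. Nothing is deleted within a period, so the bounds below hold throughout it.

*Records.* A given maximum of row $t$ is recorded with probability at most $RHW_t\,\mathbb E(1/u_t)\le RHW_tL$. A row has at most $9L$ records. By Lemma 2(b), there are $O(RH\tilde rL^2)=O(K\tilde r^2L^5)$ records, each of $O(L)$ bits.

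Now condition on values $\zeta_{e,j}$ satisfying (6). Call $(t,\tau)$ *ordinary* if $\tau\le4HW_t$, and *exceptional* otherwise.

*Exceptional pieces.* An entry with an exceptional level has $\tau_e>H\omega_e$. Then (4) gives $Ks_0x_e^2\ge\tau_e>4HW_t$. A row thus has at most $s_0$ such entries, and each is kept with probability at most $Ks_0x_e^2$. Applying Lemma 2(b) to the rows, the number kept is

$$O(Ks_0\tilde r+s_0L)=O(K\tilde r^2L^4).$$

Each costs $O(L)$ bits, including any header.

*Ordinary pieces.* Such a piece is nonzero only if $u_t\le4RHW_t$. By Lemma 2(b), this holds for $O(RH\tilde r)$ rows. So there are $O(K\tilde r^2L^4)$ nonzero ordinary pieces. This proves the bound $N$ and accounts for their headers.

For their lists, use $\log z\le\log\lambda+z/\lambda$ on each gap $z$. The gaps in a list sum to at most the number of passing positions. Hence the total length is at most

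$$\Phi=\sum_{(t,\tau)\text{ ordinary}}\ \sum_{i=1}^n c_{t\tau i}\,\mathbf 1[(t,i)\text{ passes at level }\tau].$$

Here $c_{t\tau i}$ is $2/\lambda$, increased by $3+2\log\lambda+2\log(2|x_e|/\Delta_e)$ if $e=(t,i)$ has level $\tau$ and has arrived by the end of the period.

The terms $2/\lambda$ contribute at most

$$\frac{2n}{\lambda}\sum_t\sum_{\tau\le4HW_t}\tau\le\frac{11nH\tilde r}{\lambda}\le11Ks_1\tilde r$$

to $\mathbb E\Phi$. For the other terms, use $x_e^2/\Delta_e^2\ge1$ and $p_ex_e^2/\Delta_e^2=Ks_1x_e^2$. Their contribution is

$$\sum_ep_e\Big(5+2\log\lambda+\log\frac{x_e^2}{\Delta_e^2}\Big)\le(6+2\log\lambda)Ks_1\tilde r.$$

Thus $\mathbb E\Phi=O(Ks_1\tilde r\log\lambda)$.

Given $u$, the contributions of the positions $(t,i)$ are $L$-wise independent, and each is $O(L)$. Lemma 2(b) gives $\Phi\le C(\mathbb E[\Phi\mid u]+L^2)$.

In $\mathbb E[\Phi\mid u]$, the levels with $\pi_\tau=1$ contribute a constant, and all other levels have $q_\tau=1/R$. Since $n/\lambda\le s_1$, each row satisfies $\sum_{\tau,i}c_{t\tau i}=O(s_1L)$. The random contribution of a row is therefore $O(s_1L/R)$. A second use of Lemma 2(b) gives

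$$\mathbb E[\Phi\mid u]\le C(\mathbb E\Phi+s_1L^2/R)\le C(\mathbb E\Phi+s_1).$$

A union bound over the periods completes the proof. □

**Lemma 5.** *With probability $1-O(nd)e^{-L}$, the subspace $V_A$ captures $A^TB$ with error $C\|A\|\|B\|/\sqrt K$, where $C$ does not depend on $C_1$ or $C_2$.*

*Proof.* The final scale satisfies $g\le2\|A\|$. Rescale $A$ and $B$ so that $g=1$ and $\|B\|=1$. Then $\|A\|_F^2,\|B\|_F^2\le\tilde r$. It suffices to find a matrix $\widehat A$, with rows in $V_A$, such that

$$\|(A-\widehat A)^TB\|\le C/\sqrt K.$$

This matrix is used only in the analysis and may depend on $B$. Condition on values $\zeta_{e,j}$ satisfying (6).

**Step 1: removing low levels.** Let $a_t,b_t$ be the rows of $A,B$, viewed as column vectors. Put $w_t=\max\{\|a_t\|^2,\|b_t\|^2\}$, so that $w_t\le\tilde r$ and $\sum_tw_t\le2\tilde r$. Let $A'$ retain the entries with $\tau_e\ge w_t/\tilde r$.

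A removed entry has $y_e<4w_t/\tilde r$. By (4) and (6), it satisfies

$$x_e^2<\frac{4w_t}{Ks_1\tilde r}\qquad\text{or}\qquad W_e<\frac{16w_t}{H\tilde r}.$$

Row $t$ has at most $s_1$ entries of the first kind, and those of the second kind lie in a prefix of that row. So the row loses squared norm at most $20w_t/(K\tilde r)$, and

$$\|A-A'\|_F^2\le40/K.\tag{7}$$

From now on $e=(t,i)$ ranges over the nonzero entries of $A'$. These have $p_e\ge w_t/\tilde r$, which implies

$$\frac{\|b_t\|^2}{p_e}\le\tilde r,\qquad\text{and}\qquad\frac{\|b_t\|^2}{\pi_e}\le\frac1{L^2}\ \text{ whenever }\pi_e<1.\tag{8}$$

**Step 2: variance bounds.** Define $\kappa_e=x_e^2/p_e$ if $p_e<1$, and $\kappa_e=\Delta_e^2=1/(Ks_1)$ if $p_e=1$. We claim that

$$\kappa_e\le\frac4{Ks_0},\qquad\sum_{e\text{ in row }t}\kappa_e\le\frac{21}K.\tag{9}$$

The first bound follows from $\tau_e>y_e/4\ge Ks_0x_e^2/4$.

For the second, note that $\kappa_e\le\tilde rx_e^2/w_t$. So the entries with $W_e\le w_t/(K\tilde r)$ contribute at most $1/K$. For the remaining entries, (4) and (6) give

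$$\kappa_e\le\frac4{Ks_1}+\frac{16x_e^2}{HW_e}.$$

Over these entries, $\sum x_e^2/W_e\le1+\ln(K\tilde r)$. Indeed, the first term is at most 1, and each later term is at most the corresponding increase in $\ln W_e$. By the choice of $H$, they contribute at most $20/K$, proving (9).

Let $\delta_e=\mathbf 1[u_t\le\pi_e]$, and define two matrices supported on the entries of $A'$:

$$\bar A_e=\frac{\delta_ex_e}{\pi_e},\qquad\widehat A_e=\frac{\mathbf 1[e\text{ is kept}]\,\tilde x_e}{p_e}.$$

Row $t$ of $\widehat A$ is a combination of the pieces $(t,\tau)$ with $\tau\ge w_t/\tilde r$, with coefficients $\Delta_\tau/p_\tau$. It therefore lies in $V_A$.

**Step 3: the row test.** Write $(\bar A-A')^TB=\sum_tZ_t$, where $Z_t=(\bar a_t-a'_t)b_t^T$ has mean zero and depends only on $u_t$. Only entries with $\pi_e=Rp_e<1$ contribute, and for them $x_e^2/\pi_e=\kappa_e/R$. By (8) and (9),

$$\|Z_t\|^2\le\frac{21}{KRL^2},\qquad\sum_t\mathbb E\|Z_t\|^2\le\frac{21\tilde r}{KR}\le\frac{21}{KL^2}.$$

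Lemma 2(a) gives

$$\|(\bar A-A')^TB\|\le C/\sqrt K.\tag{10}$$

We also need two further consequences of the row test:

$$\Big\|\sum_e\frac{\delta_e\kappa_e}{\pi_e}b_tb_t^T\Big\|\le\frac CK,\qquad\sum_{e\text{ in column }i}\frac{\delta_e\kappa_e}{\pi_e}\|b_t\|^2\le\frac C{KL^3}\quad\text{for every }i.\tag{11}$$

By (9), the mean of the first sum has norm at most $21/K$. The mean of the second is at most $4\tilde r/(Ks_0)=4/(KL^3)$. Terms with $\pi_e=1$ are deterministic. By (8), the remaining terms of one row contribute at most $21/(KL^2)$ to the first sum and $4/(Ks_0L^2)$ to the second. So (11) follows from Lemma 2(b) and a union bound over $i$.

**Step 4: the position test and rounding.** Fix $u$ satisfying (10) and (11), and put $E=\widehat A-\bar A$. Its entries have mean zero. If $p_e<1$ we use $|\tilde x_e|\le2|x_e|$, and if $p_e=1$ we use $|\tilde x_e-x_e|\le\Delta_e$. In both cases,

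$$\mathbb E[E_e^2\mid u]\le\frac{4\delta_e\kappa_e}{\pi_e},\qquad E_e^2\|b_t\|^2\le\frac{4\kappa_e\|b_t\|^2}{p_e}\le\frac{16}{KL^3}.\tag{12}$$

Let $\xi_i=\sum_tE_{ti}b_t$, so that $\|E^TB\|^2=\|\sum_i\xi_i\xi_i^T\|$. Apply Lemma 2(a) within each column, using (12) and the second bound in (11). Except with probability $ne^{-L}$, this gives $\|\xi_i\|^2\le C'/(KL)$ for all $i$, where $C'$ is an absolute constant.

Now consider the truncated matrices

$$\xi_i\xi_i^T\,\mathbf 1\big[\|\xi_i\|^2\le C'/(KL)\big].$$

They are positive semidefinite and $L$-wise independent. By (12) and the first bound in (11), the sum of their means has norm at most $C/K$. Lemma 2(b) therefore gives

$$\|E^TB\|^2\le C\Big(\frac1K+L\cdot\frac1{KL}\Big)\le\frac{2C}K.\tag{13}$$

Combining (7), (10) and (13) proves the lemma. □

We can now prove the two theorems.

*Proof of Theorem 1.* We first count the memory. If $s\ge s_0$, then $s\le s_1<4s$ and

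$$\log\lambda=O\big(\log(2n/s)+\log\log(4\tilde r/\epsilon)\big).$$

If $s<s_0$, then $Ks_1\tilde r\log\lambda=O(K\tilde r^2L^4)$. In either case the bound of Lemma 4 is within (3).

Up to normalization, the two small sketches consist of $2kk'$ integers of $O(L)$ bits. They take $O(K^2\tilde r^3L^7)$ bits, and all seeds together take $O(L^3)$ bits. This proves the memory bound.

For the error, put $\eta=\epsilon\|A\|\|B\|/22$ and take $C_1$ large. By Lemma 5, $V_A$ captures $A^TB$ and $V_B$ captures $B^TA$, each with error $\eta$. Set $M_0=P_{V_A}A^TBP_{V_B}$. Together with Lemma 2(c) for $\Pi$, we obtain

$$\|A^TB-M_0\|\le2\eta,\qquad\|\widetilde A^T\widetilde B-M_0\|\le3\eta.\tag{14}$$

Let $\mathcal U$ be the sum of $V_A$, $V_B$ and the row spaces of $\widetilde A$ and $\widetilde B$. It is independent of $\Psi$, and by Lemma 4 it has dimension at most $2N+2k$. Lemma 2(c), applied to an orthonormal basis of $\mathcal U$, gives

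$$\tfrac12\|z\|^2\le\|\Psi z\|^2\le\tfrac32\|z\|^2\qquad\text{for all }z\in\mathcal U.$$

Consequently, $T_A=Q_A(\Psi Q_A)^+\Psi$ fixes $V_A$ and has norm at most $\sqrt3$ on $\mathcal U$. The same holds for the analogous map $T_B$ and $V_B$.

Let $M=Q_AXQ_B^T$. By (5),

$$M-M_0=T_A(\widetilde A^T\widetilde B-M_0)T_B^T.$$

The middle factor has its row and column spaces in $\mathcal U$. So (14) gives $\|M-M_0\|\le9\eta$, and hence $\|A^TB-M\|\le11\eta$. The output is $M_r$, and Weyl's inequality yields, for every $r$,

$$\|A^TB-M_r\|\le\|A^TB-M\|+\sigma_{r+1}(M)\le\sigma_{r+1}(A^TB)+22\eta.$$

This is (1). The events used, including those ensuring that the failure rule is never triggered, fail with total probability $O(nd+L)e^{-L}\le\gamma$. □

*Proof of Theorem 2.* We use one-way communication. The use of several scales in (b) follows the augmented indexing method of [8]. Put $h=1$ for (a) and $h=\beta$ for (b). Let

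$$P=\lfloor10^{-5}/\epsilon^2\rfloor,\qquad m=\lfloor\tilde rP/4\rfloor.$$

Fix $s$ disjoint blocks of $\lfloor n/s\rfloor$ columns. A random row places an independent, uniformly random signed unit coordinate vector in each block. It thus consists of $s$ symbols from an alphabet of size $D=2\lfloor n/s\rfloor$.

Alice draws matrices $G_0,\dots,G_{h-1}$, each with $m$ independent random rows. She streams the matrices $2^jG_j$ into disjoint rows of $A$ and sends the memory state to Bob.

Bob is given $j$, a row $t$ belonging to $G_j$, and all $G_{j'}$ with $j'>j$. He deletes those matrices, which requires no deletions when $h=1$. He appends $P$ new rows to $A$, each equal to $2^j$ in the first $s$ columns and zero elsewhere. Finally he streams the matrix $B$ whose only nonzero entry is $B_{t1}=1$.

This uses $hm+P\le h\tilde r/\epsilon^2$ rows. The final input is admissible, because

$$\|A\|^2\ge4^jsP,\qquad\|A\|_F^2\le4^js(4m/3+P)\le4^jsP\tilde r.$$

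Two independent random rows have mean squared inner product $s/\lfloor n/s\rfloor\le2s^2/n$. Bound the off-diagonal part of $G_jG_j^T$ by its Frobenius norm. Since $\tilde r\le\sqrt n$, this gives

$$\mathbb E\|G_j\|^2\le s+ms\sqrt{2/n}\le2sP.$$

Summing over the remaining scales and Bob's rows, $\mathbb E\|A\|^2\le4^{j+1}sP$. Hence $\|A\|^2\le400\cdot4^jsP$ with probability at least $0.99$.

The product $A^TB$ has rank one, and its first column is $2^j$ times the requested row. Suppose (1) and the preceding norm bound both hold. Then Bob learns that row with squared error at most $400\epsilon^2sP\le0.004s$.

He decodes each block to the nearest signed coordinate vector. A wrong symbol requires squared error at least $1/2$, so fewer than $0.01s$ symbols are wrong. The average probability of a symbol error is therefore at most $1/3+0.02<0.4$.

Let $\mathsf h$ be the binary entropy function. By Fano's inequality, the message carries on average at least

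$$\log D-\mathsf h(0.4)-0.4\log(D-1)=\Omega(\log(2n/s))$$

bits of information about a symbol of $G_j$, conditional on the later matrices and the algorithm's random coins. All $hms$ symbols are independent. By the chain rule, the message has $\Omega(hms\log(2n/s))$ bits. Since $m=\Theta(\tilde r/\epsilon^2)$, both claims follow. □
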